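\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf Global Optimal Steady-State Regulation of Lower-Triangular
Systems without Strong Convexity or Immersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\maketitle

\begin{abstract}
We address optimal steady-state regulation of lower-triangular nonlinear plants with positive scalar control gains. The cost depends on an unmeasured exo-system evolving on a compact set, and the controller receives the gradient and all plant states except those of the internal dynamics. He et al.\ treated relative degree two under strong convexity, immersion and minimum-phase assumptions. We allow any relative degree and replace these assumptions by two weaker ones. The internal dynamics must have a practical input-to-state stability Lyapunov function. The minimizer must be smooth in the exogenous state and be the only stationary point of the cost, with an angle condition on the gradient if the output is a vector. A continuous, time-invariant, finite-dimensional controller, designed from the model, then makes a compact optimal steady-state set uniformly globally asymptotically stable. An example shows that a continuously differentiable controller need not exist, even under the earlier assumptions.
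\end{abstract}

\section{Introduction}\label{sec:intro}
In output regulation, an error has to be driven to zero despite signals produced by an exo-system. The internal model principle \cite{FW} was carried over to nonlinear plants in \cite{IB}, and nonlocal designs were obtained under immersion conditions, which require the steady-state input to solve a fixed differential equation \cite{Huang,BI}. Marconi, Praly and Isidori \cite{MPI} dispensed with immersion by using a linear filter with a continuous output map, and allowed the zero dynamics to have a general compact attractor. Their result is semiglobal, and for a plant in normal form it uses the regulation error and its derivatives, measured or estimated. A recent global design of this type \cite{WGB} covers output-feedback systems of any relative degree, for a linear exo-system, a polynomial steady-state input and a measured error.

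In optimal steady-state regulation (OSSR) the error is not measured, since the reference is the minimizer of a cost. Constant disturbances were studied in \cite{Jokic,Lawrence}. For costs driven by an exo-system, Bianchin and Van Scoy \cite{BVS} obtained an internal model principle and local exact tracking. The work closest to ours is that of He, Wang, Fang, Wu and Su \cite{He}, who combine an optimization layer with a backstepping layer and state a global theorem for lower-triangular plants with scalar output and relative degree two. They assume a strongly convex cost, a smooth solution of the regulator equations, input-to-state stability (ISS) of the internal dynamics about that solution, and three immersion conditions. Strong convexity plays a structural role, because it makes the gradient an output with the same relative degree as the error. If the Hessian vanishes at the minimizer, this relative degree is lost, and the size of the gradient is no longer comparable to that of the error.

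We show that the direction of the gradient is essentially enough. Theorem~\ref{thm} gives uniform global asymptotic stability of the optimal steady state for any relative degree, with the same kind of measurements as in \cite{He} and without immersion. For a scalar output, the cost may be any continuously differentiable function whose minimizer is smooth in the exogenous state and is its only stationary point. Vector outputs are covered under an angle condition. The internal dynamics need only a practical ISS Lyapunov function. The controller is model-based and merely continuous, and Proposition~\ref{prop} shows that a $C^1$ controller may fail to exist even in the setting of \cite{He}.

The main new tool is Lemma~\ref{lem:unit}: a chain of integrators can track a signal, with an arbitrarily small nonlinear gain from the model mismatch, from a measurement that is only known to point in the direction of the error and to obey nonlinear bounds on its size. The construction borrows relay injection from sliding-mode observers \cite{WZ}, adaptation by the averaged relay signal from \cite{UP}, zooming from quantized control \cite{BL}, dynamic scaling from \cite{PJ}, and implicit Lyapunov functions from \cite{Korobov,PEP}. A second tool, Lemma~\ref{lem:back}, reconciles exact tracking with global robust backstepping in the style of \cite{JM}. The division into two layers comes from \cite{He} and the internal models from \cite{MPI}.

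Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:main} builds the two layers and proves the theorem. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}
Let $r,m\ge1$. The plant is
\begin{equation}\label{eq:plant}
\begin{cases}
\dot w=s(w)\\
\dot x_0=f_0(x_0,x_1,w)\\
\dot x_i=f_i(x_0,\dots,x_i,w)+b_i(x_0,\dots,x_i,w)x_{i+1}
\end{cases}
\end{equation}
for $i=1,\dots,r$, with $x_0\in\R^{n_0}$, $x_i\in\R^m$, regulated output $x_1$ and input $u=x_{r+1}$. All maps are smooth ($C^\infty$), the $b_i$ are positive scalars, and $w$ lies in a compact forward invariant set $\W\subset\R^{n_w}$. Uncertain parameters may be included in $w$. We write $x=(x_0,\dots,x_r)$. The cost is $F_c(x_1,w)$, and $\nabla F_c$ is its gradient in the first argument.

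\begin{problem}\label{prob}
Find a finite-dimensional controller
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot x_c&=f_c(x_c,x_1,\dots,x_r,\nabla F_c(x_1,w))\\
u&=h_c(x_c,x_1,\dots,x_r,\nabla F_c(x_1,w))
\end{aligned}
\end{equation}
with continuous $f_c,h_c$, such that the closed loop has a uniformly globally asymptotically stable compact set on which $x_1$ minimizes $F_c(\cdot,w)$.
\end{problem}

Solutions need not be unique, and our statements concern all of them. We write $\|\cdot\|$ for the supremum over time and $|\cdot|_{\mathcal M}$ for the distance to a set $\mathcal M$. A solution is \emph{entire} if it is defined on $\R$, with $w(t)\in\W$. A system with a given class of inputs is \emph{uniformly ultimately bounded} (UUB) if there is a compact \emph{ultimate set} such that the solutions starting in any given bounded set are uniformly bounded and lie in the ultimate set after a common time. Bounded entire solutions then lie in the ultimate set at all times.

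We make two assumptions.

\begin{assumption}\label{A1}
$\nabla F_c$ is continuous on $\R^m\times\W$, and there is a smooth map $\pi_1$ such that $\pi_1(w)$ minimizes $F_c(\cdot,w)$ and is the only zero of $\nabla F_c(\cdot,w)$. For each $R>0$ there is $c_R>0$ such that, with $e=x_1-\pi_1(w)$,
\begin{equation}\label{eq:angle}
e^\top\nabla F_c(x_1,w)\ge c_R|e|\,|\nabla F_c(x_1,w)|
\end{equation}
for all $|x_1|\le R$ and $w\in\W$.
\end{assumption}

\begin{remark}
For $m=1$, condition \eqref{eq:angle} is automatic with $c_R=1$, because the gradient has the sign of $e$. For $m>1$ it holds for smooth uniformly strongly convex costs, and for degenerate ones such as $\sum_je_j^4$.
\end{remark}

\begin{assumption}\label{A2}
There are a $C^1$ function $V_0(x_0,w)$, tending to $+\infty$ with $|x_0|$ uniformly in $w\in\W$, and a continuous nondecreasing function $\alpha_0$, such that $V_0\ge\alpha_0(|x_1|)$ implies $\dot V_0<0$.
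\end{assumption}

Since $\alpha_0(0)$ may be large, this is a boundedness requirement only. Let $\mathcal A$ be the union of the bounded entire solutions of the zero dynamics
\begin{equation}\label{eq:zero}
\dot w=s(w),\qquad \dot x_0=f_0(x_0,\pi_1(w),w).
\end{equation}
By Assumption~\ref{A2}, system \eqref{eq:zero} is UUB, so $\mathcal A$ is nonempty and compact. With $\mathcal L$ the derivative along \eqref{eq:zero}, define for $i=1,\dots,r$
\[
\pi_{i+1}(w,x_0)=\frac{\mathcal L\pi_i-f_i(x_0,\pi_1,\dots,\pi_i,w)}{b_i(x_0,\pi_1,\dots,\pi_i,w)}.
\]
A solution of \eqref{eq:plant} has $x_1\equiv\pi_1(w)$ if and only if $x_i\equiv\pi_i$ for $1\le i\le r+1$.

\begin{remark}\label{rem:compare}
The setting of \cite{He} is $m=1$, $r=2$, $b_i=b_i(w)$. Assumptions 1 and 2 of \cite{He} imply our Assumption~\ref{A1}. Its Assumptions 2 and 3 provide a steady state $\pi_0(w)$ for $x_0$ and an ISS Lyapunov function of $x_0-\pi_0(w)$. That function satisfies our Assumption~\ref{A2}, and for invariant $\W$ the set $\mathcal A$ is then the graph of $\pi_0$. Its Assumption 4, on immersion, has no counterpart here.
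\end{remark}

\section{Main Results}\label{sec:main}
The optimization layer will produce a reference together with $r$ derivatives, and the control layer will make $x_1$ follow it. Each layer stays bounded whatever the other does. The stability analysis therefore reduces to the study of bounded entire solutions.

\subsection{Design of optimization layer}
The following known fact replaces immersion. It is essentially contained in \cite{AP,MPI}; see \cite{BABS} for real eigenvalues. Appendix~\ref{app:kkl} proves the form that we use.

\begin{lemma}\label{lem:kkl}
Let $\dot z=f(z)$ be smooth with a smooth vector output $o(z)$, and let $\mathcal C$ be compact. There are a Hurwitz matrix $\Phi$, a matrix $G$ and a continuous map $\tau$ such that $\frac{d}{dt}\tau(z)=\Phi\tau(z)+Go(z)$ along solutions in $\mathcal C$. Moreover, for every $j\ge0$ there is a continuous compactly supported map $\gamma$ with $\gamma\circ\tau=\mathcal L_f^jo$ on $\mathcal C$.
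\end{lemma}

Next we introduce a \emph{tracking unit} of order $N\ge2$. Let $(A,B,C)$ be in prime form with $N$ blocks of size $m$, that is, a chain of $N$ integrators with the first block as output. Given $M\in\mathcal K_\infty$, put
\begin{gather*}
\rho_i(\mu)=\mu^{N+1-i}M(\mu),\qquad i=1,\dots,N+1,\\
\Delta(\mu)=\diag(\rho_1(\mu)I_m,\dots,\rho_N(\mu)I_m).
\end{gather*}
The unit has continuous inputs $g,\phi\in\R^m$ with $|g|\le1$, and state $\zeta=(y,\xi,a,q)\in\R^{Nm}\times\R^{Nm}\times\R\times\R^m$:
\begin{equation}\label{eq:unit}
\begin{cases}
\dot y=Ay+B\big(\phi+\Gamma(y-\xi)\big)\\
\dot\xi=A\xi+B\phi-\mu^{-1}\Delta(\mu)Ln\\
\dot a=\mu^{-1}(K|q|-\epsilon a)+\frac{\epsilon}{4}\rho_1^{-1}(|g|)\\
\dot q=2K\mu^{-1}(\max\{a,0\}\,n-q).
\end{cases}
\end{equation}
Here $\rho_1^{-1}$ is the inverse function of $\rho_1$, and
\[
\mu=\max\{|a|,|q|\}^{1/2},\qquad
n=\frac{g}{\max\{|g|,\alpha(\delta\rho_1(\mu))\}},
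\]
with $\alpha\in\mathcal K$, and $n=0$ if $g=0$. The design parameters are $M$, a matrix $L$, constants $K,\epsilon,\delta>0$ and a continuous map $\Gamma$ with $\Gamma(0)=0$. The terms containing $\mu^{-1}$ tend to zero with $\mu$, uniformly in $g$. We set them to zero at $\mu=0$, so the right-hand side is continuous.

\begin{remark}
The state $\xi$ is an estimate corrected by the relay signal $n$ on the time scale $\mu$, and $y$ is a smoothed copy of $\xi$ satisfying $\dot y_j=y_{j+1}$ for $j<N$. The ratio $q/a$ is an average of $n$. If $n$ keeps its direction, $\mu$ grows quickly. If $n$ averages out, $\mu$ decreases slowly.
\end{remark}

For a $C^N$ signal $p$, let $\mathbf p=\col(p,\dots,p^{(N-1)})$ and $\zeta[p]=(\mathbf p,\mathbf p,0,0)$. This solves \eqref{eq:unit} when $g=0$ and $\phi=p^{(N)}$. Given $c\in(0,1]$, we say that $g$ \emph{points away from $p$ with tolerance} $\varsigma\ge0$ if at all times, with $e=y_1-p$,
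\begin{equation}\label{eq:oracle}
\begin{gathered}
|g|\le\min\{1,|e|+\varsigma\},\\
|e|>\varsigma\ \Longrightarrow\ |g|\ge\alpha(|e|)\ \text{ and }\ g^\top e\ge c|g||e|.
\end{gathered}
\end{equation}
The next lemma is proved in Appendix~\ref{app:unit}.

\begin{lemma}\label{lem:unit}
Given $N\ge2$, $c\in(0,1]$, $\bar d>0$ and $\alpha,\kappa\in\mathcal K$, the design parameters can be chosen so that the following hold.

(a) Solutions of \eqref{eq:unit} obey a bound that depends only on bounds for the elapsed time, $|\zeta(0)|$ and $\|\phi\|$.

(b) For all $d>0$ and $\varsigma\ge0$ there is a number $E(d,\varsigma)$ with the following property. If $\|\phi-p^{(N)}\|\le d$ and \eqref{eq:oracle} holds, then $|\zeta-\zeta[p]|\le E(d,\varsigma)$ after a time that depends only on $d$, $\varsigma$ and a bound for the initial value of $|\zeta-\zeta[p]|$.

(c) $E(d,0)\le\kappa(d)$ for $0<d\le\bar d$.
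\end{lemma}

Consequently, on an entire solution with $\zeta-\zeta[p]$ bounded, zero tolerance and $\|\phi-p^{(N)}\|\le\bar d$,
\begin{equation}\label{eq:gain}
\|\zeta-\zeta[p]\|\le\kappa\big(\|\phi-p^{(N)}\|\big).
\end{equation}
When $\phi=p^{(N)}$, this follows by letting $d\downarrow0$.

We can now define the layer. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $R_0=1+3\max_\W|\pi_1|$. By compactness there is $\varrho_0\in\mathcal K_\infty$ with $|\nabla F_c(x_1,w)|\le\varrho_0(|x_1-\pi_1(w)|)$ for $|x_1|\le R_0+1$. Put $\mathcal N(z)=\min\{1,\varrho_0^{-1}(|z|)\}z/|z|$ and $\mathcal N(0)=0$. Lemma~\ref{lem:kkl}, applied to the exo-system with output $\pi_1$, gives $\Phi_o,G_o,\tau_o,\gamma_o$ with $\gamma_o\circ\tau_o=\mathcal L^{r+1}\pi_1$ on $\W$. The layer has state $X_o=(\zeta,\eta_o)$ and consists of a unit of order $N=r+1$ together with
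\begin{equation}\label{eq:opt}
\begin{aligned}
\dot\eta_o&=\Phi_o\eta_o+G_oy_1,\qquad \phi=\gamma_o(\eta_o),\\
g&=\chi_0\,\mathcal N(\nabla F_c(x_1,w))+(1-\chi_0)\,y_1/|y_1|,
\end{aligned}
\end{equation}
where $\chi_0=\chi(|y_1|-R_0)$ and the last term is zero for $|y_1|\le R_0$. Let $\Pi_o(w)=(\zeta[\pi_1(w)],\tau_o(w))$, with derivatives taken along the exo-system. Appendix~\ref{app:opt} proves the following.

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{A1} the unit can be designed so that:

(a) the layer is UUB when $\nabla F_c(x_1,w)$ is replaced by an arbitrary continuous signal;

(b) when $x_1=y_1$, the only bounded entire solution over a given entire $w(\cdot)$ is $X_o=\Pi_o(w)$.
\end{lemma}

From now on, $\mathcal Y$ is the projection of the ultimate set in (a) onto $y=(y_1,\dots,y_{r+1})$. An entire solution with $(w,x_0)\in\mathcal A$, $x_i=\pi_i$ for $1\le i\le r+1$, and $X_o=\Pi_o(w)$ is called a \emph{steady-state motion}.

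\subsection{Design of control layer}
We use two families of variables. Set $\vartheta_1=x_1$, $S_1=x_1-y_1$ and
\begin{equation}\label{eq:vars}
\begin{aligned}
\vartheta_{i+1}&=x_{i+1}+k_i(|\vartheta_i|)\vartheta_i, && i\le r,\\
S_{i+1}&=\chi_i(\dot S_i+S_i)+(1-\chi_i)\vartheta_{i+1}, && i<r,
\end{aligned}
\end{equation}
where $\chi_i=\chi(|\vartheta_i|-R_i)$ and each $k_i$ is smooth and constant near zero. The new input is $v=\vartheta_{r+1}$. The $\vartheta_i$ are measured and serve to confine the state. The $S_i$ impose exact tracking in a central region, and $S_{i+1}$ reduces to $\vartheta_{i+1}$ when $\vartheta_i$ is large. The next lemma, proved in Appendix~\ref{app:back}, shows that the two tasks do not conflict.

\begin{lemma}\label{lem:back}
Under Assumptions~\ref{A1} and \ref{A2} there are gains $k_i$, constants $R_i,H,c_1>0$, a compact set $\mathcal Z$, and smooth functions $\bar b>0$ and $h$ of $(w,x,y)$ such that:

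(a) the plant is UUB for continuous inputs $|v|\le5H$, with ultimate set $\mathcal Z$ for $(w,x)$;

(b) on $\mathcal Z\times\mathcal Y$ we have $|h|\le H$ and
\begin{align}
S_i^\top\dot S_i&\le-|S_i|^2+c_1|S_i||S_{i+1}|,\quad i<r,\label{eq:Si}\\
S_r^\top\dot S_r&\le-|S_r|^2+\bar b\,S_r^\top(v-h);\label{eq:Sr}
\end{align}

(c) steady-state motions have $(w,x,y)\in\mathcal Z\times\mathcal Y$, $S_r=0$ and $v=h$.
\end{lemma}

Let $v^*(w,x_0)$ be the value of $v$ at $x_i=\pi_i$, $1\le i\le r+1$. Apply Lemma~\ref{lem:kkl} to \eqref{eq:zero} on $\mathcal A$ with output $\col(\pi_1,\dots,\pi_r,v^*)$. This yields the internal model
\begin{equation}\label{eq:im}
\dot\eta=\Phi\eta+G\col(x_1,\dots,x_r,v),
\end{equation}
a map $\tau$, and bounded continuous maps $\gamma_v,\gamma_l$ such that on $\mathcal A$
\[
\gamma_v\circ\tau=v^*,\qquad \gamma_l\circ\tau=\mathcal L^{r-l+1}\pi_l\quad(1\le l<r).
\]
By Lemma~\ref{lem:back}, $|v^*|\le H$ on $\mathcal A$. After composing with the projection onto a ball, we may therefore assume $|\gamma_v|\le H$. Along \eqref{eq:plant}, $x_l^{(j)}$ is a smooth function of $(w,x)$ for $l+j\le r$, and $x_l^{(r-l+1)}=\Xi_l(w,x,v)$ with $\Xi_l$ smooth and affine in $v$. The mismatch of the internal model is
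\[
\mathcal E=|\gamma_v(\eta)-h|+\sum_{l=1}^{r-1}\big|\gamma_l(\eta)-\Xi_l(w,x,\gamma_v(\eta))\big|.
\]
It is controlled by $S_r$, as shown in Appendix~\ref{app:mis}.

\begin{lemma}\label{lem:mis}
There is $\varrho\in\mathcal K_\infty$ such that every bounded entire solution of the plant, the optimization layer and \eqref{eq:im}, with any continuous input $|v|\le5H$, satisfies $\|\mathcal E\|\le\varrho(\|S_r\|)$. If $S_r\equiv0$, it is a steady-state motion with $\eta=\tau(w,x_0)$.
\end{lemma}

It remains to estimate $S_r$. By \eqref{eq:vars}, it is a known smooth function of $y$ and of the $x_l^{(j)}$ with $l\ge1$, $l+j\le r$. For each $1\le l<r$ we run a unit of order $r-l+1$, with state $\zeta^l=(y^l,\xi^l,a^l,q^l)$ and inputs
\begin{equation}\label{eq:diff}
\phi^l=\gamma_l(\eta),\qquad g^l=\frac{y^l_1-x_l}{\max\{1,|y^l_1-x_l|\}}.
\end{equation}
It plays the role of an exact differentiator \cite{Levant}. The signal $g^l$ points away from $x_l$ with zero tolerance, for $c=1$ and $\alpha(\ell)=\ell/(1+\ell)$. Let $\hat S_r$ be $S_r$ with $x_l^{(j)}$ replaced by $y^l_{j+1}$ for $j\ge1$. The control law is
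\begin{equation}\label{eq:law}
\begin{gathered}
u=v-k_r(|\vartheta_r|)\vartheta_r,\qquad
v=\gamma_v(\eta)-\psi(|\hat S_r|)\frac{\hat S_r}{|\hat S_r|},\\
\psi(\ell)=2\min\{2H,\varrho(2\ell)\},
\end{gathered}
\end{equation}
extended by continuity at $\hat S_r=0$. Note that $|v|\le5H$.

The units \eqref{eq:diff} are tuned as follows. Choose $c_2>0$ such that
\[
|\hat S_r-S_r|\le c_2\max_l|\zeta^l-\zeta[x_l]|
\]
on $\mathcal Z\times\mathcal Y$ whenever the maximum is at most $1$. Let $c_3$ be a Lipschitz constant in $v$ of all $\Xi_l$ on $\mathcal Z$. Apply Lemma~\ref{lem:unit} with $\bar d$ larger than all values of $|\gamma_l|+|\Xi_l|$ for $(w,x)\in\mathcal Z$, $|v|\le5H$, and with $\kappa\in\mathcal K$ such that
\begin{equation}\label{eq:kappa}
\kappa\le1,\qquad c_2\,\kappa\big(\varrho(\ell)+c_3\psi(\ell)\big)\le\ell/5\quad(\ell\ge0).
\end{equation}
For $r=1$ there are no such units and $\hat S_1=S_1$. The controller has the form \eqref{eq:ctrl} with $x_c=(X_o,\eta,\zeta^1,\dots,\zeta^{r-1})$. Its intended steady state is the continuous map
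\[
\Pi(w,x_0)=\big(\Pi_o,\tau,\zeta[\pi_1],\dots,\zeta[\pi_{r-1}]\big),
\]
with derivatives taken along \eqref{eq:zero}. We write $X=(w,x,x_c)$.

\begin{theorem}\label{thm}
Let $r,m\ge1$ and let the plant \eqref{eq:plant} and the cost satisfy Assumptions~\ref{A1} and \ref{A2}. Then the continuous controller constructed above solves Problem~\ref{prob}. More precisely, consider the compact set
\begin{equation}\label{eq:M}
\begin{aligned}
\mathcal M=\{X:\ &(w,x_0)\in\mathcal A,\ x_c=\Pi(w,x_0),\\
&x_i=\pi_i\text{ for }1\le i\le r\}.
\end{aligned}
\end{equation}

(i) There is $\beta\in\mathcal{KL}$ such that every closed-loop solution with $w(0)\in\W$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:KL}
|X(t)|_{\mathcal M}\le\beta(|X(0)|_{\mathcal M},t).
\end{equation}
In particular, $X$ and $u$ are bounded and $x_1-\pi_1(w)\to0$.

(ii) There is $\beta_0\in\mathcal K$ such that, if any bounded continuous error $n_g(t)$ is added to the measured gradient, all solutions remain bounded and $\limsup_{t\to\infty}|X(t)|_{\mathcal M}\le\beta_0(\|n_g\|)$.
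\end{theorem}

\begin{proof}
\emph{Boundedness.} Since $|v|\le5H$, Lemmas~\ref{lem:opt}(a) and \ref{lem:back}(a) show that the optimization layer and the plant are UUB, uniformly in $n_g$. Hence so is the stable filter \eqref{eq:im}. For the units \eqref{eq:diff}, use Lemma~\ref{lem:unit}(a) until the plant has settled in $\mathcal Z$, and Lemma~\ref{lem:unit}(b) with $d=\bar d$ afterwards. Thus all solutions are complete and the closed loop is UUB, with an ultimate set $\mathcal X$ independent of $n_g$.

\emph{Entire solutions.} Let $n_g=0$. A steady-state motion, completed by $x_c=\Pi(w,x_0)$, solves the closed loop. Indeed, every unit then has $g=0$ and $\phi=p^{(N)}$, while $\hat S_r=S_r=0$ and $v=\gamma_v(\tau)=v^*$. So a bounded entire solution passes through each point of $\mathcal M$.

Conversely, take any bounded entire solution and put $\bar S=\|S_r\|$ and $\bar E=\|\hat S_r-S_r\|$. By Lemma~\ref{lem:mis} and \eqref{eq:law},
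\begin{equation}\label{eq:dl}
\|\phi^l-x_l^{(r-l+1)}\|\le\varrho(\bar S)+c_3\psi(\bar S+\bar E),
\end{equation}
and the left side is also at most $\bar d$. Then \eqref{eq:gain} and \eqref{eq:kappa} give $\bar E\le(\bar S+\bar E)/5$, that is, $\bar E\le\bar S/4$.

Suppose $\bar S>0$. At any time with $|S_r|\ge3\bar S/4$ we have $|\hat S_r|\ge\bar S/2$ and $|\hat S_r-S_r|\le|S_r|/3$. The latter gives $S_r^\top\hat S_r/|\hat S_r|\ge|S_r|/2$. Since $|\gamma_v(\eta)-h|\le\min\{2H,\varrho(\bar S)\}$,
\[
S_r^\top(v-h)\le|S_r|\big(\min\{2H,\varrho(\bar S)\}-\tfrac12\psi(\bar S/2)\big)=0 .
\]
By \eqref{eq:Sr}, $\frac{d}{dt}|S_r|\le-|S_r|$ at all such times. Starting from one of them, $|S_r|$ grows exponentially in backward time, a contradiction. Hence $\bar S=\bar E=0$. Lemma~\ref{lem:mis} identifies the solution as a steady-state motion with $\eta=\tau$, and \eqref{eq:dl} and \eqref{eq:gain} give $\zeta^l=\zeta[\pi_l]$. So the solution lies in $\mathcal M$.

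\emph{Attractivity.} For every $\varepsilon>0$ there are $T,\varepsilon'>0$ such that a solution with $\|n_g\|\le\varepsilon'$ which stays in $\mathcal X$ from time $t-T$ on has $|X(t)|_{\mathcal M}<\varepsilon$. Otherwise, by the Arzel\`a--Ascoli theorem, time shifts of counterexamples would converge to a noise-free entire solution in $\mathcal X$ that is not contained in $\mathcal M$. With the UUB property, this proves (ii) and, for $n_g=0$, uniform global attractivity.

\emph{Stability.} Suppose noise-free solutions $X^k$ satisfy $|X^k(0)|_{\mathcal M}\to0$ and $|X^k(t_k)|_{\mathcal M}\ge\varepsilon$. The $t_k$ are bounded, by uniform attractivity. A subsequence therefore converges to a bounded solution that starts in $\mathcal M$ and leaves it. Extending it backward inside $\mathcal M$ gives a bounded entire solution not contained in $\mathcal M$, which is impossible. Stability, uniform boundedness and uniform attractivity together are equivalent to \eqref{eq:KL}.
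\end{proof}

\section{Examples}\label{sec:examples}
The plant simulated in \cite{He} has a harmonic exo-system, minimizer $\pi_1=w_1^2$ and internal dynamics $\dot x_0=-5x_0^3+x_0^2x_1$. For $w\ne0$ its zero dynamics have the solution $x_0\equiv0$. Positive solutions satisfy $\frac{d}{dt}(1/x_0)=5x_0-w_1^2$, so they cannot tend to zero, because $w_1^2$ has positive mean. The minimum-phase assumption of \cite{He} thus fails. Assumption~\ref{A2} holds with $V_0=x_0^2$ and $\alpha_0(\ell)=1+\ell^2$, and Theorem~\ref{thm} applies. It still applies if the cost is changed to
\[
(x_1-\pi_1(w))^4\quad\text{or}\quad\exp\big(-(x_1-\pi_1(w))^{-2}\big),
\]
for any smooth $\pi_1$ and any smooth exo-system with a compact forward invariant set. The second cost, extended by zero at its minimizer, is nonconvex and has all derivatives equal to zero there.

The second example concerns regularity. It uses non-hyperbolic zero dynamics, a known difficulty for locally Lipschitz designs \cite{MPI2}. Let $\dot w=0$, $\W=[1,2]\times[-1,1]^2$, $F_c=x_1^2/2$ and
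\begin{equation}\label{eq:cex}
\begin{aligned}
\dot x_0&=\begin{pmatrix}0&-w_1\\ w_1&0\end{pmatrix}x_0-|x_0|^2x_0+\begin{pmatrix}x_1\\0\end{pmatrix},\\
\dot x_1&=(w_2\ \ w_3)\,x_0+x_2,\qquad \dot x_2=u .
\end{aligned}
\end{equation}
For $V_0=|x_0|^2/2$, Young's inequality gives $\dot V_0\le-\frac34|x_0|^4+\frac34|x_1|^{4/3}$. All four assumptions of \cite{He} hold, with zero steady-state maps, and $\mathcal A=\W\times\{0\}$.

\begin{proposition}\label{prop}
For \eqref{eq:cex}, no controller \eqref{eq:ctrl} with $C^1$ maps $f_c,h_c$ achieves \eqref{eq:KL} for a set of the form \eqref{eq:M} with continuous $\Pi$.
\end{proposition}
\begin{proof}
Suppose one does. By \eqref{eq:KL}, $\mathcal M$ is forward invariant, so $(x,x_c)=(0,\Pi(w,0))$ is an equilibrium for the parameter $w$. Since $w$ appears only multiplied by $x_0$, it is an equilibrium for every parameter, and attractivity forces $\Pi$ to be constant. This common equilibrium is thus Lyapunov stable for all $w\in\W$.

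Let $A_c$ be the Jacobian of the $(x_1,x_2,x_c)$-subsystem at this point. It does not depend on $w$. Put $T(\lambda)=e_1^\top(\lambda I-A_c)^{-1}e_1$, with $e_1$ the first unit vector. As $\lambda T(\lambda)\to1$ at infinity, we can choose $w_1\in[1,2]$ so that $\mathrm iw_1$ is neither a zero of $T$ nor an eigenvalue of $A_c$. For $\lambda=\varepsilon+\mathrm iw_1$ with small $\varepsilon>0$, the equation
\[
w_2\lambda+w_3w_1=(\lambda^2+w_1^2)/T(\lambda)
\]
has a real solution $(w_2,w_3)=O(\varepsilon)$, so $w\in\W$. The vector with components $\col(\lambda,w_1)$ and $(w_2\lambda+w_3w_1)(\lambda I-A_c)^{-1}e_1$ is an eigenvector of the closed-loop Jacobian with eigenvalue $\lambda$. The equilibrium is therefore unstable, a contradiction.
\end{proof}

The controller of \cite{He} is smooth and has the form \eqref{eq:ctrl}. The global asymptotic stability asserted there consequently needs a hypothesis beyond its Assumptions 1--4. By Remark~\ref{rem:compare}, Theorem~\ref{thm} supplies this property under those assumptions with a continuous controller.

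\section{Conclusion}\label{sec:conclusion}
For the plants \eqref{eq:plant}, Assumptions~\ref{A1} and \ref{A2} suffice for global OSSR with uniform asymptotic stability, at any relative degree. Strong convexity and immersion are not needed, nor is a unique steady state of the internal dynamics. The result is an existence theorem: as in \cite{MPI}, the internal-model maps depend on the model and are not given in closed form, and the gains are conservative. We leave open whether the angle condition can be dropped for vector outputs, and whether $x_2,\dots,x_r$ need to be measured.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kkl}}\label{app:kkl}
Let $z\in\R^k$. Modify $f$ and $o$ outside a neighborhood of $\mathcal C$ so that they have compact support. The flow $\varphi_t$ then satisfies $|D\varphi_t|\le e^{\lambda_0|t|}$ for some $\lambda_0>0$. For $\lambda>\lambda_0$ let
\[
T(z,\lambda)=\int_0^\infty e^{-\lambda t}o(\varphi_{-t}(z))\,dt .
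\]
This function is analytic in $\lambda$, every $\partial_\lambda^jT$ is $C^1$, and $\dot T=-\lambda T+o$ along the flow.

Call $(\lambda_1,\dots,\lambda_{2k+1})$ bad if there are $z,z'$ with different past outputs and $T(z,\lambda_j)=T(z',\lambda_j)$ for all $j$. By injectivity of the Laplace transform, some component of $T(z,\cdot)-T(z',\cdot)$ is then not identically zero. Each $\lambda_j$ is a simple zero of that component or of one of its $\lambda$-derivatives. For a fixed component and fixed orders of differentiation, the implicit function theorem makes the $\lambda_j$ locally $C^1$ functions of $(z,z')$. The bad tuples thus lie in countably many $C^1$ images of open subsets of $\R^{2k}$, which form a null set.

Take a tuple that is not bad, and set $\tau=\col(T(\cdot,\lambda_j))_j$, $\Phi=-\diag(\lambda_jI)$ and $G=\col(I,\dots,I)$. Points with the same value of $\tau$ have the same past output, and hence the same $\mathcal L_f^jo$. As $\mathcal C$ is compact, $\mathcal L_f^jo$ factors through a continuous map on $\tau(\mathcal C)$. Extend this map by Tietze's theorem and multiply by a cutoff.

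\subsection{Proof of Lemma \ref{lem:unit}}\label{app:unit}
The difference $\zeta-\zeta[p]$ solves \eqref{eq:unit} with $\phi-p^{(N)}$ in place of $\phi$, so we may take $p=0$. Symbols introduced in this proof are local to it, and matrices act blockwise. Until the last step, $M$ is any concave $\mathcal K_\infty$ function that is $C^1$ on $(0,\infty)$. Then $0\le\mu M'/M\le1$, and $\rho_i(k\mu)\le k^{N+1}\rho_i(\mu)$ for $k\ge1$. With $D=\diag(N,\dots,1)$ and $\Delta=\Delta(\mu)$,
\begin{gather*}
\mu\Delta^{-1}A\Delta=A,\qquad \mu\Delta^{-1}B=B/M(\mu),\\
\mu\Delta^{-1}\Delta'=D+(\mu M'/M)I=:D_\mu .
\end{gather*}

\emph{Step 1: the constants.} Let $o_z(\ell)=Ce^{-A\ell}z$, a polynomial in $\ell$ of degree less than $N$. Define $P>0$ by
\[
V(z)=z^\top Pz=\int_0^\infty(1+\ell)^{-2N}|o_z(\ell)|^2d\ell .
\]
For $D_0=\diag(0,\dots,N-1)$ we have $o_{Az}=-o_z'$ and $o_{D_0z}=\ell o_z'$. Integration by parts gives
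\begin{align*}
2z^\top PAz&=|z_1|^2-2N\int_0^\infty\frac{|o_z|^2}{(1+\ell)^{2N+1}}\,d\ell,\\
2z^\top PD_0z&=\int_0^\infty\Big(\frac{2N\ell}{1+\ell}-1\Big)\frac{|o_z|^2}{(1+\ell)^{2N}}\,d\ell .
\end{align*}
The last expression lies between $-V$ and $(2N-1)V$, and $D=NI-D_0$. Hence, for some $\lambda\in(0,1]$,
\begin{equation}\label{eq:P}
\begin{gathered}
2z^\top PAz\le|z_1|^2-2\lambda V,\\
V\le2z^\top PD_\mu z\le(2N+3)V,\\
V\le2z^\top P(I+D_0)z\le(2N+1)V.
\end{gathered}
\end{equation}
Set $L=P^{-1}C^\top$, so that $CL=l_1I$ with $l_1>0$, and set $\epsilon=\lambda/(N+2)$. Let $\underline p$ be the least eigenvalue of $P$. Choose $V_*>0$ such that
\[
V\ge V_*\ \Longrightarrow\ 2+2|P|(|L|+1)|z|\le\lambda V/2,
\]
and put $Z=(V_*/\underline p)^{1/2}$. Choose $\delta_1>0$ with $4\delta_1^2\le\lambda\underline p$ and $\delta_1(1+Z)\le c$. Set
\begin{gather*}
C_1=2^{N+1}|L|+1,\quad h=\frac{c\delta_1}{16C_1},\quad K=\frac{10}{ch},\\
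b=2K/l_1,\qquad C_2=8+2|P|Z.
\end{gather*}
Finally take $\delta>0$ so small that, with $\delta_2=(C_2\delta/(\lambda\underline p))^{1/2}$,
\begin{equation}\label{eq:delta}
2^{N+1}\delta\le\frac{c\delta_1}{8},\quad b(N+4)\delta_2\le\frac{\epsilon}{4K},\quad \delta_2+2\delta\le1 .
\end{equation}

\emph{Step 2: the map $\Gamma$ and part (a).} Let $J$ reverse the order of the blocks and let $\bar P=JPJ$. Since $JAJ=A^\top$, $JC^\top=B$ and $J(I+D_0)J=D$, \eqref{eq:P} gives
\begin{gather*}
A\bar P+\bar PA^\top\le BB^\top-2\lambda\bar P,\\
\bar P\le\bar PD+D\bar P\le(2N+1)\bar P.
\end{gather*}
For $\Omega\ge1$ put $T_\Omega=\diag(1,\Omega,\dots,\Omega^{N-1})$, $b_0=\delta^2/|\bar P|$ and
\[
Q=(b_0T_\Omega\bar PT_\Omega)^{-1},\qquad K_0=-\tfrac12b_0\Omega^{2N-1}B^\top Q .
\]
We have $AT_\Omega=\Omega T_\Omega A$, and $T_\Omega$ commutes with $D$. So on the ellipsoid $\omega^\top Q\omega=1$,
\begin{gather*}
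|\omega_1|\le\delta,\qquad 1\le2\omega^\top QD_\mu\omega\le2N+3,\\
2\omega^\top Q(A+BK_0)\omega\le-2\lambda\Omega .
\end{gather*}
Also $|Q|\le|\bar P^{-1}|/b_0$ for all $\Omega\ge1$. We can therefore fix $\Omega$ so large that, on the ellipsoid and for all $|\upsilon|\le|L|$,
\begin{equation}\label{eq:Q}
2\omega^\top Q\big((A+BK_0)\omega+\upsilon\big)\le-(2N+3).
\end{equation}
None of the constants chosen so far depends on $M$.

For $\tilde y\ne0$ and $\omega=\Delta(\sigma)^{-1}\tilde y$, the quantity $\omega^\top Q\omega$ decreases from $\infty$ to $0$ as $\sigma$ runs through $(0,\infty)$, with derivative $-2\omega^\top QD_\sigma\omega/\sigma<0$. Let $\sigma(\tilde y)$ be the value at which it equals $1$, and let $\sigma(0)=0$. This function is continuous, proper, and $C^1$ away from zero. Define $\Gamma(\tilde y)=M(\sigma)K_0\omega$ and $\Gamma(0)=0$. This map is continuous because $M(0)=0$.

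Along \eqref{eq:unit}, with $\tilde y=y-\xi\ne0$,
\[
\sigma\dot\omega=(A+BK_0)\omega+\upsilon-\dot\sigma D_\sigma\omega,
\]
where $\upsilon=\diag(\rho_{i+1}(\mu)/\rho_{i+1}(\sigma))Ln$. If $\sigma\ge\mu$, then $|\upsilon|\le|L|$. Since $\omega^\top Q\dot\omega=0$, \eqref{eq:Q} yields
\begin{equation}\label{eq:sigma}
\sigma>\mu\ \Longrightarrow\ \dot\sigma\le-1 .
\end{equation}
Now $|\dot a|+|\dot q|$ is at most a constant times $1+\mu$, so $a$ and $q$ are bounded on bounded time intervals. The same follows for $\xi$ from its linear equation, and for $y-\xi$ from \eqref{eq:sigma}. This proves (a).

\emph{Step 3: two invariant inequalities.} Assume $|\phi|\le d$ and \eqref{eq:oracle}. Fix $\theta>0$ with
\begin{equation}\label{eq:theta}
d\le\delta M(\theta),\qquad\varsigma\le\delta\rho_1(\theta).
\end{equation}
Below, ``eventually'' means from a time on that depends only on $d$, $\theta$ and a bound for $|\zeta(0)|$. By (a), the time origin may be moved to any such time.

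While $|q|>a$ we have $\mu>0$, $\frac{d}{dt}|q|\le0$ almost everywhere, $\dot a\ge\epsilon\mu$ and $|q|-a\le2\mu^2$. Thus $|q|-a$ decreases at rate at least $\epsilon((|q|-a)/2)^{1/2}$, and eventually $|q|\le a=\mu^2$. From then on $\dot a\ge-\epsilon\mu$, so $\mu+\epsilon t/2$ is nondecreasing. By \eqref{eq:sigma}, $\sigma-\mu$ decreases at rate at least $1/2$ while it is positive. We may therefore assume that for all $t\ge0$
\begin{equation}\label{eq:inv}
|q|\le a=\mu^2,\quad\sigma\le\mu,\quad|y_1-\xi_1|\le\delta\rho_1(\mu).
\end{equation}
Put $\nu=\max\{\mu,\theta\}$ and $z=\Delta(\nu)^{-1}\xi$. The function $\nu$ is locally Lipschitz. Almost everywhere, $\dot\nu\ge-\epsilon/2$ and
\begin{equation}\label{eq:z}
\nu\dot z=Az-\dot\nu D_\nu z-\Lambda Ln+B\phi/M(\nu),
\end{equation}
where $\Lambda=\diag(\rho_{i+1}(\mu)/\rho_{i+1}(\nu))$. Here $|\Lambda|\le1$ and $|\phi|/M(\nu)\le\delta$.

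\emph{Step 4: fast growth of $\mu$ keeps $z_1$ small.} We claim that eventually
\begin{equation}\label{eq:z1}
|z_1|\le\delta_1(1+|z|).
\end{equation}
Suppose this fails at time $t$, and write $\bar\nu=\nu(t)$ and $\bar z=z(t)$. On $\mathcal I=[\max\{0,t-h\bar\nu\},t]$ we have $\mu\le2\bar\nu$, because $\mu+\epsilon t/2$ is nondecreasing. So $\hat z=\Delta(\bar\nu)^{-1}\xi$ satisfies $\bar\nu|\dot{\hat z}|\le|\hat z|+C_1$ on $\mathcal I$. Gronwall's inequality gives
\[
|\hat z-\bar z|\le(e^h-1)(|\bar z|+C_1)\le2hC_1(1+|\bar z|).
\]
Let $\hat y=y_1/\rho_1(\bar\nu)$. By \eqref{eq:inv} and \eqref{eq:delta}, on $\mathcal I$,
\begin{equation}\label{eq:window}
|\hat y-\bar z_1|\le\tfrac{c\delta_1}{4}(1+|\bar z|)<\tfrac c4|\bar z_1|,
\end{equation}
and so $|\hat y|>\frac34|\bar z_1|>\frac34\delta_1$. If $t<h\bar\nu$, then $0\in\mathcal I$ and $|y_1(0)|>\frac34\delta_1\rho_1(t/h)$, which is eventually false. We may thus assume that $\mathcal I$ has length $h\bar\nu$.

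On $\mathcal I$ we have $|y_1|>2^{N+1}\delta\rho_1(\bar\nu)\ge\max\{\varsigma,\delta\rho_1(\mu)\}$. By \eqref{eq:oracle}, $g\ne0$, $n=g/|g|$ and $n^\top\hat y\ge c|\hat y|$. With the fixed unit vector $\bar e=\bar z_1/|\bar z_1|$, \eqref{eq:window} gives $n^\top\bar e\ge c/2$. The function $W=a+\frac12q^\top\bar e$ satisfies $0\le W\le\frac32\mu^2$ and
\[
\dot W\ge\Big(\frac{Kc}{2}-\epsilon\Big)\mu+\frac\epsilon4\rho_1^{-1}(|g|)>\frac4h\,\mu ,
\]
also at times when $\mu=0$. Hence $W>0$ in the interior of $\mathcal I$, and $\frac{d}{dt}\sqrt W\ge\frac2h\sqrt{2/3}$ there. Integration gives $\mu(t)\ge\sqrt{2W(t)/3}\ge\frac43\bar\nu$. This contradicts $\mu\le\nu$ and proves \eqref{eq:z1}.

\emph{Step 5: a bound for $z$.} By \eqref{eq:P} and $\dot\nu\ge-\epsilon/2$,
\[
-2\dot\nu z^\top PD_\nu z\le-\dot\nu V+(N+1)\epsilon V .
\]
As $2\lambda-(N+1)\epsilon=\lambda+\epsilon$, equation \eqref{eq:z} gives
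\begin{equation}\label{eq:V}
\begin{aligned}
\nu\dot V\le{}&|z_1|^2-(\lambda+\epsilon+\dot\nu)V\\
&-2z^\top P\Lambda Ln+2\delta|P||z| .
\end{aligned}
\end{equation}
Let $\varpi=(\epsilon+\dot\nu)/\nu$. Since $\epsilon+\dot\nu>0$, enlarging the denominator gives
\begin{equation}\label{eq:clock}
\int_{t_0}^t\varpi\ge\log\frac{\nu(t)+\epsilon(t-t_0)}{\nu(t_0)} .
\end{equation}
By \eqref{eq:z1}, $|z_1|^2\le2+\lambda V/2$. So \eqref{eq:V} yields $\dot V\le-\varpi V$ whenever $V\ge V_*$. By \eqref{eq:clock}, eventually $V\le V_*$, and hence $|z|\le Z$ and $|z_1|\le c$. Move the time origin so that this holds for $t\ge0$.

\emph{Step 6: a bound for $\mu$.} Consider a maximal interval on which $\mu>\theta$, with left end $t_0$. There $\nu=\mu$, $\Lambda=I$ and $z^\top PLn=z_1^\top n$. Let $\bar y=y_1/\rho_1(\mu)$, so that $|\bar y-z_1|\le\delta$. If $|\bar y|>\delta$, then $n^\top\bar y\ge c|\bar y|$ by \eqref{eq:oracle}. Otherwise $n^\top\bar y\ge c|\bar y|-2\delta$. In both cases $n^\top z_1\ge c|z_1|-4\delta$. Since $|z_1|\le c$, \eqref{eq:V} becomes
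\[
\mu\dot V\le C_2\delta-(\lambda+\epsilon+\dot\mu)V .
\]
Thus $\dot V\le-\varpi V$ while $V\ge C_2\delta/\lambda$. There is therefore a constant $T_1$ such that $|z|\le\delta_2$ once $\int_{t_0}^t\varpi\ge T_1$.

Next let $\bar q=q/a+bz_1$, so that $|\bar q|\le1+bZ$. We have
\begin{align*}
\mu\tfrac{d}{dt}(q/a)&=2Kn-2(K+\dot\mu)\,q/a,\\
\mu\dot z_1&=z_2-l_1n-\dot\mu(N+\mu M'/M)z_1 .
\end{align*}
The terms in $n$ cancel in $\dot{\bar q}$. Using $1+|\dot\mu|\le K+\dot\mu$, we obtain, where $\bar q\ne0$,
\[
\mu\tfrac{d}{dt}|\bar q|\le-(K+\dot\mu)\big(2|\bar q|-b(N+3)|z|\big).
\]
So, once $|z|\le\delta_2$, we have $\frac{d}{dt}|\bar q|\le-\varpi|\bar q|$ while $|\bar q|\ge b(N+3)\delta_2$. Hence there is a constant $T_*\ge T_1$, independent of $M$ and $\theta$, such that $\int_{t_0}^t\varpi\ge T_*$ implies
\begin{gather*}
|q|/a\le b(N+4)\delta_2\le\epsilon/(4K),\\
|g|\le|y_1|+\varsigma\le(\delta_2+2\delta)\rho_1(\mu)\le\rho_1(\mu).
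\end{gather*}
These give $\dot a\le-\epsilon\mu/2$, that is, $\dot\mu\le-\epsilon/4$ for the rest of the interval.

Put $C_*=e^{T_*}$. By \eqref{eq:clock}, $\mu(t)+\epsilon(t-t_0)\le C_*\mu(t_0)$ until the integral reaches $T_*$. So $\mu\le C_*\mu(t_0)$ on the whole interval, and its length is at most $5C_*\mu(t_0)/\epsilon$. Every such interval with $t_0>0$ has $\mu(t_0)=\theta$. Consequently $\nu\le C_*\theta$ eventually, and then
\begin{gather*}
|\xi_i|\le Z\rho_i(C_*\theta),\qquad |q|\le a\le C_*^2\theta^2,\\
|y_i-\xi_i|\le|Q^{-1/2}|\,\rho_i(C_*\theta).
\end{gather*}
This proves (b). For $\theta\le1$ these bounds give $|\zeta|\le C_3\theta(1+M(1))$, with $C_3$ independent of $M$.

\emph{Step 7: the choice of $M$.} For $j\ge0$ take $\theta_j\in(0,1]$ with $C_3\theta_j(2+4\bar d/\delta)\le\kappa(2^{-j-1}\bar d)$, and set
\[
M(\mu)=\mu+\frac{2\bar d}{\delta}\sum_{j\ge0}2^{-j}\frac{\mu}{\mu+\theta_j}.
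\]
This function is concave, of class $\mathcal K_\infty$, and $C^1$ on $(0,\infty)$. It satisfies $M(1)\le1+4\bar d/\delta$ and $\delta M(\theta_j)\ge2^{-j}\bar d$. If $\varsigma=0$ and $2^{-j-1}\bar d<d\le2^{-j}\bar d$, then $\theta=\theta_j$ satisfies \eqref{eq:theta}. Step 6 then gives $|\zeta|\le\kappa(d)$ eventually, which is (c).

\subsection{Proof of Lemma \ref{lem:opt}}\label{app:opt}
Let $x_1=y_1$, $e=y_1-\pi_1(w)$ and $c=\min\{c_{R_0+1},1/2\}$. If $|y_1|\ge R_0$, then $|e|\ge1$ and $e^\top y_1/|y_1|\ge|y_1|-|\pi_1|\ge|e|/2$. So each of the two vectors combined in \eqref{eq:opt}, whenever its weight is positive, lies in the convex set
\[
\{g:\ |g|\le\min\{1,|e|\},\ g^\top e\ge c|g||e|\}
\]
and has positive inner product with $e$ if $e\ne0$. Hence $g$ has both properties. Since $|g|=1$ for $|y_1|\ge R_0+1$, compactness gives $\alpha\in\mathcal K$ with $\alpha\le1$ and $|g|\ge\alpha(|e|)$. Thus $g$ points away from $p=\pi_1(w)$ with zero tolerance.

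The matrix $\Phi_o$ is Hurwitz and $\gamma_o$ is bounded and uniformly continuous. So there is $\varrho_1\in\mathcal K_\infty$, independent of the unit, such that bounded entire solutions satisfy
\[
\|\phi-p^{(N)}\|=\|\gamma_o(\eta_o)-\gamma_o(\tau_o(w))\|\le\varrho_1(\|e\|).
\]
Design the unit with these $c$ and $\alpha$, with $\bar d=1+2\sup|\gamma_o|$ and $\kappa=\frac12\varrho_1^{-1}$. Then \eqref{eq:gain} gives $\|e\|\le\|\zeta-\zeta[p]\|\le\frac12\|e\|$. Hence $\zeta=\zeta[p]$ and $\eta_o=\tau_o(w)$. Conversely, $\Pi_o(w)$ is a solution, since $g=0$ and $\phi=p^{(N)}$ along it. This proves (b).

With an arbitrary signal in place of the gradient, we still have $|g|\le1$, and $g=y_1/|y_1|$ for $|y_1|>R_0+1$. So $g$ points away from $p=0$ with tolerance $R_0+1$, while $|\phi|\le\bar d$. By Lemma~\ref{lem:unit}(a) and (b) the unit is UUB, and so is the stable filter that it drives. This proves (a).

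\subsection{Proof of Lemma \ref{lem:back}}\label{app:back}
Compose $V_0$ with the inverse of an increasing diffeomorphism of $\R$ that majorizes $\alpha_0$ on $[0,\infty)$. We may then assume that $V_0\ge|x_1|$ implies $\dot V_0<0$. Take $R_1>5\max_{\mathcal Y}|y_1|$ and define
\begin{gather*}
U_0=V_0-R_1-2,\quad U_i=\max\{U_{i-1},|\vartheta_i|-R_i-2\},\\
\mathcal Z_i=\{(w,x_0,\dots,x_i):U_i\le0\}\times\mathcal Y .
\end{gather*}
Each $U_i$ has compact sublevel sets and involves only $k_1,\dots,k_{i-1}$ and $R_1,\dots,R_i$.

Suppose these have been chosen so that $S_i=\bar b_i(\vartheta_i-h_i)$, where $\bar b_i>0$ and $h_i$ are smooth functions of $(w,x_0,\dots,x_{i-1},y_1,\dots,y_i)$, and $|h_i|\le R_i/5$ on $\mathcal Z_{i-1}$. For $i=1$ this holds with $\bar b_1=1$ and $h_1=y_1$. By the triangular structure,
\[
\dot\vartheta_i=\varphi_i+b_ix_{i+1},\qquad
\dot S_i+S_i=\bar b_ib_i(x_{i+1}-p_i),
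\]
where $\varphi_i$ is smooth in $(w,x_0,\dots,x_i)$, and $p_i$ is smooth in these variables and $y_1,\dots,y_{i+1}$. Choose $\bar k_i>2\max_{\mathcal Z_i}|p_i|/R_i$ and set
\begin{gather*}
\bar b_{i+1}=\chi_i\bar b_ib_i+1-\chi_i,\qquad
\lambda_i=\chi_i\bar b_ib_i/\bar b_{i+1}\in[0,1],\\
h_{i+1}=\lambda_i(p_i+\bar k_i\vartheta_i).
\end{gather*}
Next choose $R_{i+1}>5\max_{\mathcal Z_i}|h_{i+1}|$. Finally choose a smooth $k_i\ge\bar k_i$, equal to $\bar k_i$ on $[0,R_i+1]$, such that for all $\ell\ge0$
\begin{equation}\label{eq:ki}
\begin{aligned}
&(R_i+2+\ell)\,k_i(R_i+2+\ell)\\
&\qquad>R_{i+1}+2+\ell+\max_{U_i\le\ell}|\varphi_i|/b_i .
\end{aligned}
\end{equation}
Let $q_i=p_i+k_i(|\vartheta_i|)\vartheta_i$. Since $\lambda_i=0$ wherever $k_i\ne\bar k_i$, we have $h_{i+1}=\lambda_iq_i$, and
\begin{equation}\label{eq:Sdot}
\begin{aligned}
\dot S_i+S_i&=\bar b_ib_i(\vartheta_{i+1}-q_i)\\
&=\bar b_ib_i\big(\vartheta_{i+1}-h_{i+1}-(1-\lambda_i)q_i\big).
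\end{aligned}
\end{equation}
For $i<r$, the first line and \eqref{eq:vars} give $S_{i+1}=\bar b_{i+1}(\vartheta_{i+1}-h_{i+1})$, which continues the induction. After step $r$, put $H=R_{r+1}/5$, $h=h_{r+1}$, $\bar b=\bar b_rb_r$ and $\mathcal Z=\{U_r\le0\}$.

(a) Let $U_r=\ell\ge0$ and $|v|\le5H$, so that $|\vartheta_i|\le R_i+2+\ell$ for all $i\le r+1$. If $U_0=\ell$, then $V_0\ge|x_1|$ and $\dot V_0<0$. If $|\vartheta_i|=R_i+2+\ell$ for some $i\le r$, then by \eqref{eq:ki}
\[
\tfrac{d}{dt}|\vartheta_i|\le|\varphi_i|+b_i\big(|\vartheta_{i+1}|-k_i|\vartheta_i|\big)<0 .
\]
So every term that attains the maximum in $U_r$ has a negative derivative. By compactness, the upper Dini derivative of $U_r$ is bounded above by a negative constant on each set $\{0\le U_r\le\bar\ell\}$. This proves (a).

(b) If $\lambda_i<1$, then $|\vartheta_i|>R_i$. On $\mathcal Z_i$ we then have
\[
(\vartheta_i-h_i)^\top q_i\ge\tfrac45k_i|\vartheta_i|^2-\tfrac65|\vartheta_i||p_i|\ge0 .
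\]
Therefore $(1-\lambda_i)S_i^\top q_i\ge0$ on $\mathcal Z_i$, and \eqref{eq:Sdot} gives
\[
S_i^\top\dot S_i\le-|S_i|^2+\bar b_ib_iS_i^\top(\vartheta_{i+1}-h_{i+1}).
\]
For $i=r$ this is \eqref{eq:Sr}. For $i<r$ it yields \eqref{eq:Si}, with $c_1$ a common bound for the ratios $\bar b_ib_i/\bar b_{i+1}$ on $\mathcal Z_r$.

(c) On a steady-state motion $y\in\mathcal Y$ and $S_1\equiv0$, so $|x_1|\le R_1$. Then $V_0\le R_1$, since otherwise $V_0$ would grow without bound in backward time. The motion is thus in $\mathcal Z_0$. If it is in $\mathcal Z_{i-1}$ and $S_i\equiv0$, then $|\vartheta_i|=|h_i|\le R_i/5$. So it is in $\mathcal Z_i$, $\lambda_i=1$, and \eqref{eq:Sdot} gives $\vartheta_{i+1}=h_{i+1}$. Induction proves (c).

\subsection{Proof of Lemma \ref{lem:mis}}\label{app:mis}
By Lemmas~\ref{lem:opt}(a) and \ref{lem:back}(a), all the solutions in question lie in one compact set and have $(w,x,y)\in\mathcal Z\times\mathcal Y$. They are therefore equi-Lipschitz, and \eqref{eq:Si} gives $\|S_i\|\le c_1\|S_{i+1}\|$ for $i<r$.

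Take a sequence of them with $\|S_r\|\to0$. Along a subsequence the states converge locally uniformly and the inputs converge weakly$^*$ in $L^\infty$. The equations are affine in $v$ with continuous coefficients, so the limit solves them almost everywhere. It has $S_1\equiv0$, that is, $x_1=y_1$. Lemma~\ref{lem:opt}(b) gives $X_o=\Pi_o(w)$, and hence $x_1=\pi_1(w)$. Thus $(w,x_0)$ is a bounded entire solution of \eqref{eq:zero} and lies in $\mathcal A$. Differentiation gives $x_i=\pi_i$ for $1\le i\le r$, and $v=v^*$ almost everywhere. As $\Phi$ is Hurwitz, $\eta=\tau(w,x_0)$. The limit is therefore a steady-state motion. On it $\mathcal E=0$, by Lemma~\ref{lem:back}(c) and the choice of $\gamma_v$ and $\gamma_l$.

Applied to a constant sequence, this proves the second claim. Applied to arbitrary time shifts of the solutions, it shows that the bounded nondecreasing function
\[
\ell\mapsto\sup\{\|\mathcal E\|:\ \|S_r\|\le\ell\}
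\]
tends to zero with $\ell$. Any $\mathcal K_\infty$ majorant of it serves as $\varrho$.

\end{document}
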